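# The Rejection Boundary and the Paradox of Power in the Experiment-rich Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

When hypotheses are plentiful and observations are scarce, the fastest route to a discovery is to abandon most experiments early. Schmit, Shah and Johari compute the optimal rejection boundary numerically, approximate it by a quantile rule with the hand-set level $\beta=0.2$, and observe that it has little power. We ask whether $\beta$ has a correct value, and how little power the optimal policy has. We answer both questions for exponential families, as the discovery threshold approaches the top of a prior with tail exponent $\gamma$. For $\gamma<2$, the optimal boundary follows a square-root curve over all intermediate sample sizes, with a coefficient that depends only on $\gamma$. For a uniform prior the coefficient is Shepp's constant $0.8399\ldots$, which gives $\beta=0.2005$. The power is then $p^{0.462\ldots+o(1)}$, where $p$ is the fraction of good experiments and the exponent is a zero of a parabolic cylinder function. For $\gamma>2$ the power does not vanish. We also determine the exponent of the trade-off between power and time to discovery.

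## 1 Introduction

A company that runs A/B tests often has more ideas than traffic. A visitor given to a mediocre experiment could have gone to a new one, so a testing procedure must decide when to give up. Schmit, Shah and Johari (2018) formalize this as the *experiment-rich regime*. Effects are drawn from a prior, and an experiment is a discovery once its effect exceeds a threshold with high posterior probability. They show that the fastest policy rejects an experiment when its sufficient statistic falls below a boundary, which they compute by dynamic programming.

Two of their findings rest on simulation. The first is that the boundary is well approximated by a heuristic: reject when the data fall below their $\beta$-quantile under a suitable target effect. They use $\beta=0.2$ throughout their case study. The second is the *paradox of power*: the optimal policy discards most of the good experiments that it tries.

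In this paper we ask whether $\beta$ has a correct value, and what that value implies about power. We study an ambitious experimenter, whose threshold lies a small distance $\varepsilon$ below the largest effect that the prior allows. Section 2 gives the model.

Section 3 contains the results. If the prior has tail exponent $\gamma<2$, the standardized optimal boundary is $(c_\gamma+o(1))\sqrt n$ for all sample sizes $1\ll n\ll\varepsilon^{-2}$. The constant $c_\gamma$ is explicit. It does not depend on the outcome distribution, the error level, or any other feature of the prior. The power is $\varepsilon^{\nu_\gamma+o(1)}$, with $\nu_\gamma$ determined by $c_\gamma$. This polynomial decay disappears at $\gamma=2$. We also find how much time it costs to demand more power.

Section 4 works out the uniform prior. There, $-c_1$ is the constant that Shepp (1969) found in the Chow–Robbins coin-tossing game, and the corresponding level is $\beta=0.2005$.

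The appendix contains the proofs.

### 1.1 Related work

For two-point priors, optimal search repeats a sequential probability ratio test, and the rejection boundary is a straight line (Lai et al., 2011; Chandrasekaran and Karp, 2014). For general priors, Schmit et al. (2018) and Streeter (2019) show that it is optimal to repeat one stopping rule, and they give algorithms to find it. We know of no earlier formula for the boundary or the power in the regime studied here.

Our tail condition is standard for infinite-armed bandits (Berry et al., 1997). Carpentier and Valko (2015) determine the minimax simple regret under it, up to logarithmic factors, and find a change of behavior at $\gamma=2$. Our bounds on the *order* of the time to discovery are Bayesian counterparts of their rates. Such rates do not identify the optimal boundary or its power.

Azevedo et al. (2020) and Yang et al. (2026) divide a sample budget among many experiments, with expected gain and type 2 error as the respective objectives. They do not study sequential rejection boundaries.

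Square-root boundaries arise in optimal stopping in Shepp (1969). The probability of staying on one side of a *given* such boundary was studied by Breiman (1967), Novikov (1971), Greenwood and Perkins (1983), and Denisov et al. (2025). Lemma 11 is a rough but uniform version of their estimates.

The main work here is to prove that the optimal boundary has this shape, although the problem has no exact scaling symmetry. We borrow two ideas from the analysis of free boundaries and blow-up: the nondegeneracy argument of Caffarelli (1977), and the self-similar energy of Giga and Kohn (1985) and Weiss (1999).

## 2 Model and objective

We use the model of Schmit et al. (2018), with one assumption on the prior.

**Experiments.** There are infinitely many experiments, with effects drawn independently from a known prior $\pi$. Given its effect $\mu$, an experiment produces independent observations with density $\exp(\mu S(y)-A(\mu))$ with respect to a fixed measure. The statistic $S$ is not almost surely constant, and $S_n$ denotes its sum over the first $n$ observations.

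**Prior.** The support of $\pi$ is a compact subset of the interior of the natural parameter space. Its largest point $\mu^*$ satisfies
$$\pi(\mu\ge\mu^*-v)\sim Kv^\gamma\qquad(v\downarrow0)\tag{1}$$
for some $K,\gamma>0$. Normal outcomes with a uniform mean have $\gamma=1$. So do binary outcomes whose success rate is uniform on $[0.2,0.3]$.

**Discoveries.** Fix $\alpha\in(0,1)$. Given a threshold $s<\mu^*$, an experiment is *good* if $\mu\ge s$. It is a *discovery* when the posterior probability that it is good exceeds $1-\alpha$. We write $p=\pi(\mu\ge s)$ and let $s\uparrow\mu^*$.

**Objective.** A *rule* is a possibly randomized stopping time $\tau\ge1$ for one experiment, which stops no later than a discovery. Let $q$ be the probability that it ends in a discovery. Suppose that starting an experiment costs as much as $\kappa\ge0$ observations. Repeating the rule on fresh experiments then costs $(\mathbb E\tau+\kappa)/q$ per discovery. Define
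$$T_\kappa=\inf_\tau\frac{\mathbb E\tau+\kappa}{q},\qquad T^*=T_0 .$$
The value $T^*$ is the least expected time to a discovery over all policies (Schmit et al., 2018; Streeter, 2019, Theorem 1).

**Power.** The power of a rule is $\mathrm{Pow}=\mathbb P(\text{discovery}\mid\mu\ge s)$. The definition of a discovery gives
$$(1-\alpha)q\le p\,\mathrm{Pow}\le q.\tag{2}$$

**Standard units.** With $\sigma_*^2=A''(\mu^*)$, set
$$X_n=\frac{S_n-nA'(\mu^*)}{\sigma_*},\qquad u=\sigma_*(\mu^*-\mu),\qquad\varepsilon=\sigma_*(\mu^*-s).$$
Thus $p\asymp\varepsilon^\gamma$. We write $\mathbb P_u$ for probability given $u$, and $\mathbb P$ for its average over the prior. Under $\mathbb P_0$ the increments $\xi$ of $X$ have mean zero, variance one and exponential tails.

Let $g(u)=\log\mathbb E_0e^{-u\xi}$. The posterior in state $(n,x)$ is proportional to $e^{-ux-ng(u)}\pi(du)$. We use this formula for all real $x$, even when the outcomes are discrete.

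**Discussion.** It helps to view $T_\kappa$ as a prize for a discovery, set so that a fresh experiment just breaks even. The value of an experiment in progress is then
$$U_n(x)=\sup_{\tau\ge n}\mathbb E\big[T_\kappa\mathbf 1\{\text{discovery}\}-(\tau-n)\mid X_n=x\big].$$
The next lemma restates the threshold structure of Schmit et al. in these terms.

**Lemma 1.** *Suppose $T_\kappa<\infty$. Then $U_n$ is nondecreasing, $0\le U_n\le T_\kappa$, and*
$$\mathbb E\,U_1(X_1)=1+\kappa.\tag{3}$$
*The rule that rejects as soon as $U_n(X_n)=0$ attains $T_\kappa$.*

We call this the *optimal rule*. Its rejection boundary is $r_n=\inf\{x:U_n(x)>0\}$.

## 3 Optimal policy

In this section we find the shape of the boundary, deduce the power, and compute the price of raising it. We then return to the heuristic. For $\gamma<2$ we write
$$\delta=2-\gamma,\qquad n_\kappa=(1+\kappa)^{2/\delta},\qquad\rho=\varepsilon\sqrt{n_\kappa}.$$
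Without a starting cost, $n_\kappa=1$ and $\rho=\varepsilon$.

### 3.1 Two constants

Define
$$\ell(z)=\int_0^\infty v^{\gamma-1}e^{-vz-v^2/2}\,dv,\qquad f(z)=z^2+\gamma-1-\frac{z\ell'(z)}{\ell(z)} .$$
Let $D_\theta$ be the parabolic cylinder function, and let $\theta(b)$ be the smallest positive root of $\theta\mapsto D_\theta(b)$.

**Lemma 2.** *For $0<\gamma<2$, the function $f$ has a unique minimizer $c=c_\gamma$. It satisfies $c<0$ and $f(c)<0$, and it is the only critical point at which $f$ is negative. The number $\nu=\nu_\gamma:=\theta(c_\gamma)$ lies in $(0,\delta)$.*

### 3.2 Characterizing the boundary

Call a sequence of triples $(\varepsilon,\kappa,n)$ *intermediate* if $n/n_\kappa\to\infty$ and $n\varepsilon^2\to0$. For $\kappa=0$ this says $1\ll n\ll\varepsilon^{-2}$.

**Theorem 3.** *Let $0<\gamma<2$. Along every intermediate sequence,*
$$\frac{r_n}{\sqrt n}\to c_\gamma,\qquad \frac{U_n(z\sqrt n)}{n}\to\Big(1-\frac{f(z)}{f(c_\gamma)}\Big)\mathbf 1\{z>c_\gamma\}.$$
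*The second convergence is locally uniform in $z$.*

The optimal rule therefore drops an experiment once its running mean is $|c_\gamma|$ standard errors below the best possible mean. The threshold $s$ and the level $\alpha$ determine how long this phase lasts, but they do not affect the constant.

### 3.3 The paradox of power

A boundary at a fixed number of standard errors removes a fixed fraction of the good experiments each time the sample size doubles. Over many doublings this produces a power law.

**Theorem 4.** *The optimal rule has the following power.*

1. *If $0<\gamma<2$, then as $\rho\to0$ we have $T_\kappa\asymp\varepsilon^{-2}$ and $\mathrm{Pow}=\rho^{\nu+o(1)}$. In particular, $\mathrm{Pow}=\varepsilon^{\nu+o(1)}$ when $\kappa=0$.*
2. *If $\gamma=2$ and $\kappa=0$, then $\mathrm{Pow}=\varepsilon^{o(1)}$ as $\varepsilon\to0$.*
3. *If $\gamma>2$ and $\kappa=0$, then $\mathrm{Pow}$ stays bounded away from zero as $\varepsilon\to0$.*

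The transition has a simple interpretation. When $\gamma>2$, merely encountering a good experiment costs a fixed share of $T^*$, so losing one is expensive. When $\gamma<2$, the expense lies in separating good experiments from near misses, and a young experiment is cheap to replace.

### 3.4 The price of power

Let $T^*(\omega)$ be the infimum of $\mathbb E\tau/q$ over all rules with power at least $\omega$.

**Theorem 5.** *Let $0<\gamma<2$ and fix $\nu'\in(0,\nu)$. As $\omega\to0$, uniformly over $\varepsilon$ with $\varepsilon^{\nu'}\le\omega$,*
$$\frac{T^*(\omega)}{T^*}-1=\omega^{\delta/\nu-1+o(1)} .$$

Thus every family of rules with time to discovery $(1+o(1))T^*$ has vanishing power. On the other hand, a small fixed sacrifice of time buys a power that stays positive however high the threshold is.

### 3.5 Tuning the heuristic

The heuristic of Schmit et al. rejects when $S_n$ is below its $\beta$-quantile under a target effect $\hat\mu$. Suppose $|\mu^*-\hat\mu|=O(\varepsilon)$. For intermediate $n$, the mean of $X_n$ under $\hat\mu$ is $o(\sqrt n)$. By the central limit theorem, the heuristic boundary is $(\Phi^{-1}(\beta)+o(1))\sqrt n$, where $\Phi$ is the standard normal distribution function. Theorem 3 shows that it matches the optimal boundary on this range exactly when
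$$\beta=\Phi(c_\gamma).$$
Numerical evaluation gives the following values.

| $\gamma$ | $c_\gamma$ | $\beta$ | $\nu_\gamma$ |
|---|---|---|---|
| $1/2$ | $-0.36$ | $0.36$ | $0.74$ |
| $1$ | $-0.84$ | $0.20$ | $0.46$ |
| $3/2$ | $-1.53$ | $0.06$ | $0.20$ |

## 4 Case study: the uniform prior

Take $N(\mu,1)$ outcomes, $\mu$ uniform on $[0,1]$, and $\kappa=0$. Then $\gamma=1$ and $p=\varepsilon=1-s$.

**The boundary.** Let $\varphi=\Phi'$. Here $\ell=(1-\Phi)/\varphi$ and $f(z)=z/\ell(z)$. With $c_1=-a$, the equation $f'(c_1)=0$ becomes
$$(1-a^2)\Phi(a)=a\varphi(a),\qquad a=0.83992\ldots$$
This is Shepp's equation for stopping a random walk so as to maximize its expected average. In both problems, the boundary is a point of tangency between a linear function and the normal Mills ratio.

**The heuristic.** Schmit et al. take $\hat\mu$ to be the posterior mode on the acceptance boundary at time $n+T^*$. Theorem 4 and equation (7) below place that boundary at $X=O(1/\varepsilon)$, so $1-\hat\mu=O(\varepsilon)$. The correct level is therefore
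$$\beta=\Phi(-0.83992\ldots)\approx0.2005 .$$
This is almost exactly the level that they chose. Their baseball prior does not satisfy our assumptions, so the agreement should not be read as an explanation of their simulations.

**The paradox of power.** Numerically, $\nu_1\approx0.462$. The optimal policy discovers a fraction $p^{\nu_1+o(1)}$ of the good experiments that it starts. One experiment in $1/p$ is good, yet the policy starts $p^{-1-\nu_1+o(1)}$ experiments per discovery. Demanding power $\omega$ increases the time by a fraction $\omega^{1.16\ldots+o(1)}$.

## 5 Conclusion

For high thresholds and $\gamma<2$, a single constant $c_\gamma$ describes how the optimal policy screens experiments. It fixes the level of the quantile heuristic, the rate at which power vanishes, and the price of restoring power.

**Further directions.** Theorem 3 does not describe the boundary at sample sizes of order $\varepsilon^{-2}$. In particular, it does not say that the tuned heuristic attains $(1+o(1))T^*$. We also leave open whether the $o(1)$ in the exponents can be removed for smooth priors, and whether $c_\gamma$ also governs the limit $\alpha\to0$ with $s$ fixed. Unbounded priors need a different analysis.

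## A Proofs

Constants $C$ may change from line to line. They may depend on the family, $\pi$, $\alpha$ and fixed auxiliary parameters, but not on $\varepsilon$, $\kappa$ or the state.

### A.1 Proofs from Section 2

**Proof of Lemma 1.** The finite-horizon values increase to $U_n$. Hence $U_n=T_\kappa$ at discoveries, and elsewhere
$$U_n(x)=\big(\mathbb E[U_{n+1}(X_{n+1})\mid X_n=x]-1\big)^+ .\tag{4}$$
By monotone likelihood ratios, the discovery set is an upper half-line and $X_{n+1}$ is stochastically increasing in $X_n$. Backward induction and passage to the limit show that $U_n$ is nondecreasing.

By the definition of $T_\kappa$, the supremum over rules of $T_\kappa q-\mathbb E\tau-\kappa$ is zero. This is (3). For the stated rule, (4) makes $U_{n\wedge\tau}(X_{n\wedge\tau})-n\wedge\tau$, $n\ge1$, a martingale with mean $\kappa$. Since $U$ is bounded, $\mathbb E\tau<\infty$ and $T_\kappa q=\mathbb E\tau+\kappa$. ∎

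### A.2 Proofs from Section 3

We use the following facts about $\psi_\theta(z)=e^{z^2/4}D_\theta(z)$; see Novikov (1971) and Denisov et al. (2025, Sections 1–2).

- It solves $\psi''-z\psi'+\theta\psi=0$, and $\psi_\theta(z)\sim z^\theta$ as $z\to\infty$.
- The map $b\mapsto\theta(b)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $b$ is the largest zero of $\psi_{\theta(b)}$.
- For Brownian motion with $B_1>b$, the process $t^{\theta(b)/2}\psi_{\theta(b)}(B_t/\sqrt t)$, $t\ge1$, stopped when $B_t=b\sqrt t$, is a martingale.

Any solution of the differential equation with polynomial growth at $+\infty$ is a multiple of $\psi_\theta$. Indeed, its Wronskian with $\psi_\theta$ is a constant times $e^{z^2/2}$, and polynomial growth forces the constant to vanish.

**Proof of Lemma 2.** Integration by parts gives $\ell''=z\ell'+\gamma\ell$. For $H=\ell f$, it follows that
$$H'=\delta(z\ell-\ell'),\qquad H''=\delta(1-\gamma)\ell,\qquad H''-zH'+\delta H=0 .$$
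Also $H\sim\Gamma(\gamma)z^\delta$ at $+\infty$, so $H=\Gamma(\gamma)\psi_\delta$.

The set $\{H<0\}$ is a nonempty interval. For $\gamma<1$, $H$ is convex and $H(0)<0$. For $\gamma=1$, $H(z)=z$. For $\gamma>1$, $H$ is strictly concave and tends to $+\infty$, so it increases from $-\infty$.

As $z\to-\infty$ we have $\ell''/\ell\to\infty$, so two applications of l'Hôpital's rule give $f\to0$. As $z\to\infty$, $f\to\infty$. Thus $f$ attains a negative minimum. The differential equations give $(\varphi\ell^2f')'=-2\varphi\ell H$, so $f'$ has at most one zero in $\{H<0\}$.

Since $f(z)>f(0)$ for $z>0$ and $f'(0)>0$, the minimizer $c$ is negative. Finally, $\psi_\delta(c)<0$, so $c$ lies below the largest zero of $\psi_\delta$. Hence $\theta(c)<\delta$. ∎

For the theorems we work under $\mathbb P_0$. Let
$$L_n(x)=\int e^{-ux-ng(u)}\pi(du),$$
and let $L_n^+$ be the same integral over $u\le\varepsilon$. Then $L_n(X_n)$ is the density of $\mathbb P$ with respect to $\mathbb P_0$ on the first $n$ observations. The posterior probability of being good is $L_n^+/L_n$.

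We have $g(u)\sim u^2/2$ at zero. On the support of the prior, $g(u)\asymp u^2$ and $g'(u)\asymp u$. Also $\pi(u\le v)\le Cv^\gamma$ for all $v$. Substituting $v=u\sqrt n$ and using (1) gives
$$n^{\gamma/2}L_{\lceil nt\rceil}(x\sqrt n)\to\bar L(t,x):=t^{-\gamma/2}\ell(x/\sqrt t),\tag{5}$$
locally uniformly on $(0,\infty)\times\mathbb R$. Here and below we absorb a positive constant into $\ell$, which leaves $f$ unchanged.

Restricting the integral to $u\le(n+x^2)^{-1/2}$ gives the first of the following bounds, and $g\ge0$ gives the second:
$$L_n(x)\ge C^{-1}(n+x^2)^{-\gamma/2},\qquad L_n^+(x)\le pe^{\varepsilon|x|}.\tag{6}$$
If $\varepsilon\to0$ and $n\varepsilon^2\to t>0$, the argument for (5) also gives
$$\frac{L_n^+(x/\varepsilon)}{L_n(x/\varepsilon)}\to\frac{\int_0^1v^{\gamma-1}e^{-vx-v^2t/2}dv}{\int_0^\infty v^{\gamma-1}e^{-vx-v^2t/2}dv}.\tag{7}$$
This limit increases from $0$ to $1$ in $x$.

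By (6), there is a constant $a_0\in(0,1)$ such that the region
$$\mathcal R=\{(n,x):n\ge1,\ n+x^2\le a_0\varepsilon^{-2}\}$$
contains no discovery. Put $W_n=L_nU_n$ and $Pv(x)=\mathbb E_0v(x+\xi)$. Then $PL_{n+1}=L_n$, and (3) and (4) give
$$W_n=(PW_{n+1}-L_n)^+\ \text{ on }\mathcal R,\qquad\mathbb E_0W_1(\xi)=1+\kappa.\tag{8}$$
The inequality $W_n\ge PW_{n+1}-L_n$ holds in every state.

We need six lemmas, which are proved in Section A.3.

**Lemma 6.** *Let $\varepsilon\to0$. If $\gamma<2$ and $\rho\le1$, then $T_\kappa\le C\varepsilon^{-2}$. If $\gamma=2$, then $pT^*\le\varepsilon^{-o(1)}$. If $\gamma>2$, then $pT^*\le C$.*

Lemmas 7–10 assume $\gamma<2$.

**Lemma 7.** *If $\rho$ is small enough, then for all $n\ge1$ and all $x$,*
$$W_n(x)\le C(n_\kappa+n+x^2)^{\delta/2}e^{\varepsilon|x|}.$$

**Lemma 8.** *Along an intermediate sequence, let $(k,x)$ be states with $k/n$ and $x/\sqrt n$ bounded. Fix $a,h>0$. Suppose that eventually*
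$$L_j(y)\ge an^{-\gamma/2},\qquad W_j(y)\le\tfrac14ah^2n^{\delta/2}$$
*whenever $k\le j\le k+2h^2n$ and $|y-x|\le2h\sqrt n$. Then eventually $W_k(x)=0$.*

**Lemma 9.** *Every intermediate sequence has a subsequence along which*
$$\hat W(t,x)=n^{-\delta/2}W_{\lceil nt\rceil}(x\sqrt n)$$
*converges locally uniformly on $(0,\infty)\times\mathbb R$ to a continuous function. The set $\mathcal W$ of all such limits is sequentially compact under locally uniform convergence. It is invariant under $\bar W\mapsto b^{-\delta/2}\bar W(bt,\sqrt b\,x)$ for $b>0$. There is $R_0$ such that every $\bar W\in\mathcal W$ has the following properties.*

*(a) $0\le\bar W\le C(t+x^2)^{\delta/2}$, the ratio $\bar W/\bar L$ is nondecreasing in $x$, and $\bar W=0$ for $x\le-R_0\sqrt t$.*

*(b) $\partial_t\bar W+\frac12\partial_x^2\bar W=F$ in distributions, where $0\le F\le\bar L$ and $F=\bar L$ almost everywhere on $\{\bar W>0\}$.*

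*(c) $\bar W$ is not identically zero.*

**Lemma 10.** *The only element of $\mathcal W$ is $t^{\delta/2}w^*(x/\sqrt t)$, where*
$$w^*(z)=\ell(z)\big(1-f(z)/f(c)\big)\mathbf 1\{z>c\}.$$

**Lemma 11.** *For $b\in\mathbb R$ and $\eta>0$ there is $C$ such that, whenever $C\le m\le n$ and $x\ge(b+\eta)\sqrt m$,*
$$\mathbb P_0(X_k\ge b\sqrt k\text{ for }m\le k\le n)\le C(m/n)^{\theta(b)/2-\eta},$$
$$\mathbb P_0(X_k>b\sqrt k\text{ for }m\le k\le n\mid X_m=x)\ge C^{-1}(m/n)^{\theta(b)/2+\eta}.$$

**Proof of Theorem 3.** By Lemmas 9 and 10, $\hat W\to t^{\delta/2}w^*(x/\sqrt t)$ along the whole sequence. Dividing by (5) at $t=1$ gives the limit of $U_n$. This limit is positive for $z>c$, so $\limsup r_n/\sqrt n\le c$.

For $z<c$, choose $h$ so small that $[1,1+2h^2]\times[z-2h,z+2h]$ lies in $\{x<c\sqrt t\}$. On this box $\hat W\to0$ uniformly and $\bar L$ is bounded below. Lemma 8 gives $W_n(z\sqrt n)=0$ eventually. Hence $\liminf r_n/\sqrt n\ge c$. ∎

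**Proof of Theorem 4.** Let $\tau$ be the optimal rule. By (2) and Lemma 1,
$$\mathrm{Pow}\ge\frac{(1-\alpha)\,\mathbb E\tau}{pT_\kappa}.\tag{9}$$
Parts 2 and 3 follow from $\tau\ge1$ and Lemma 6.

Now let $\gamma<2$. Fix $\eta\in(0,1)$ so small that $1-f(c+2\eta)/f(c)<1/2$. Theorem 3 holds along every intermediate sequence. So there is $M$ such that, for all $Mn_\kappa\le k\le\varepsilon^{-2}/M$,
$$|r_k/\sqrt k-c|<\eta,\qquad U_k\big((c+2\eta)\sqrt k\big)\le k/2,\qquad U_k(0)\ge k/C.\tag{10}$$
We take $M$ large enough for Lemma 11 to apply. The last inequality, $U_k\le T_\kappa$ and Lemma 6 give $T_\kappa\asymp\varepsilon^{-2}$.

Set $m=\lceil Mn_\kappa\rceil$ and $n=\lfloor\rho^\eta\varepsilon^{-2}\rfloor$. Then $m/n\asymp\rho^{2-\eta}$, and (10) holds on $[m,n]$ for small $\rho$. Let $\mathcal D$ be the event that the unstopped walk visits a discovery state by time $n$. This requires leaving $\mathcal R$, so Doob's moment inequalities give $\mathbb P_0(\mathcal D)=O(\rho^j)$ for every $j$.

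*Upper bound.* A discovery requires either $\mathcal D$, or that $X_k\ge(c-\eta)\sqrt k$ throughout $[m,n]$. Both events are increasing in the increments, which are stochastically largest under $\mathbb P_0$. Lemma 11 gives
$$\mathrm{Pow}\le C\rho^{(2-\eta)(\theta(c-\eta)/2-\eta)}.$$

*Lower bound.* Let $\mathcal G=\{\tau\ge m,\ X_m\ge(c+2\eta)\sqrt m\}$. The martingale in the proof of Lemma 1, together with (10), gives
$$\kappa+\mathbb E(m\wedge\tau)\le\mathbb E[U_m(X_m);\mathcal G]+\tfrac m2\,\mathbb P(\tau\ge m)+T_\kappa\mathbb P(\mathcal D).$$
As in (2), $\mathbb P(\mathcal D)\le p\,\mathbb P_0(\mathcal D)/(1-\alpha)$. Since $pT_\kappa\le C\varepsilon^{-\delta}=C(1+\kappa)\rho^{-\delta}$, the last term is $o(1+\kappa)$. Also $\mathbb E(m\wedge\tau)\ge\max\{1,m\,\mathbb P(\tau\ge m)\}$. Therefore
$$\mathbb E_0[W_m(X_m);\mathcal G]\ge(1+\kappa)/3$$
for small $\rho$. Lemma 7 gives $\mathbb E_0W_m(X_m)^2\le C(1+\kappa)^2$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal G)\ge1/C$.

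If $\mathcal G$ occurs, $\mathcal D$ fails, and $X_k>(c+\eta)\sqrt k$ on $[m,n]$, then $\tau>n$. The Markov property and Lemma 11 give
$$\mathbb P_0(\tau>n)\ge C^{-1}\rho^{(2-\eta)(\theta(c+\eta)/2+\eta)}.$$
All moments of $X_n/\sqrt n$ are bounded under $\mathbb P_0$. So (6) and Hölder's inequality give
$$\mathbb P(\tau>n)=\mathbb E_0[L_n(X_n);\tau>n]\ge C^{-1}n^{-\gamma/2}\,\mathbb P_0(\tau>n)^{1+\eta}.$$
Using $\mathbb E\tau\ge n\,\mathbb P(\tau>n)$ in (9), we obtain
$$\mathrm{Pow}\ge C^{-1}\rho^{\eta\delta/2}\,\mathbb P_0(\tau>n)^{1+\eta}.$$
As $\eta\downarrow0$, the exponents in both bounds tend to $\theta(c)=\nu$. ∎

**Proof of Theorem 5.** Let $q_\kappa$ be the discovery probability of the optimal rule for $\kappa$. Using that rule at another cost $\kappa'$ gives $T_{\kappa'}\le T_\kappa+(\kappa'-\kappa)/q_\kappa$. Thus the nondecreasing function $\kappa\mapsto T_\kappa$ is continuous and concave, with supergradient $1/q_\kappa$. It follows that
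$$\frac\kappa{q_\kappa}\le T_\kappa-T^*=\int_0^\kappa\frac{d\kappa'}{q_{\kappa'}}.\tag{11}$$
Fix $0<\eta<\min\{\delta-\nu,\nu-\nu'\}$. By Theorem 4 and (2), both $\mathrm{Pow}$ and $q_\kappa/p$ lie in $[\rho^{\nu+\eta},\rho^{\nu-\eta}]$ for all small $\rho$. Recall that $1+\kappa=(\rho/\varepsilon)^\delta$.

For the upper bound, choose $\kappa$ so that $\rho^{\nu+\eta}=\omega$. This is possible because $\omega\ge\varepsilon^{\nu'}$. The optimal rule for $\kappa$ has power at least $\omega$, so $T^*(\omega)\le T_\kappa$. Changing variables in (11),
$$T^*(\omega)-T^*\le\frac{\delta}{p\varepsilon^\delta}\int_\varepsilon^\rho y^{\delta-1-\nu-\eta}\,dy\le C\varepsilon^{-2}\omega^{\delta/(\nu+\eta)-1}.$$

For the lower bound, choose $\kappa$ so that $\rho^{\nu-\eta}=\omega/2$. Then $\kappa\to\infty$ and $q_\kappa\le p\omega/2$. Any rule with power at least $\omega$ has $q\ge p\omega$. By (11),
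$$\frac{\mathbb E\tau}q\ge T_\kappa-\frac\kappa q\ge T^*+\frac{\kappa}{p\omega}\ge T^*+C^{-1}\varepsilon^{-2}\omega^{\delta/(\nu-\eta)-1}.$$
Divide by $T^*\asymp\varepsilon^{-2}$ and let $\eta\downarrow0$. ∎

### A.3 Proofs of lemmas

**Proof of Lemma 6.** Under $\mathbb P_u$ the increments have mean $-g'(u)\le-u/C$ and uniformly bounded moments. Fix an even integer $j>\gamma$. For $d\ge\sqrt k$, Markov's inequality for the $j$th central moment gives
$$\mathbb P_u(X_k\ge-d)\le C\min\{1,(d/(ku))^j\}.$$
Integrating over the prior,
$$\mathbb P(X_k\ge-d)\le C(d/k)^\gamma.\tag{12}$$

Fix $R>0$. Consider a screen that observes an experiment until time $n$, but drops it at time $k$ if $X_k<-d_k$. Here
$$d_k=B\sqrt k\,(n/k)^\eta\quad(\gamma<2),\qquad d_k=Bk^{1/2+\eta}\quad(\gamma\ge2),$$
with $B\ge1$ and $\eta>0$ small. Kolmogorov's inequality on dyadic blocks bounds the $\mathbb P_0$-probability of a drop by $2B^{-2}\sum_{i\ge0}4^{-i\eta}$.

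Let $\mathcal S$ be the event that there is no drop and $R\le X_n/\sqrt n\le R+1$. For a large fixed $B$ and all large $n$, the central limit theorem gives $\mathbb P_0(\mathcal S)\ge1/C$. By (6),
$$\mathbb P(\mathcal S)\ge C^{-1}n^{-\gamma/2}.\tag{13}$$

By (12), the expected cost of the screen is at most $1+C\sum_{k<n}(d_k/k)^\gamma$. For small $\eta$ this is $O(n^{\delta/2})$ if $\gamma<2$, $O(n^{2\eta})$ if $\gamma=2$, and $O(1)$ if $\gamma>2$.

Take $n=\lceil\varepsilon^{-2}\rceil$. By (7), we can choose $R$ so that $\mathcal S$ implies a discovery for all small $\varepsilon$. Stopping at an earlier discovery only helps. Dividing the cost, including $\kappa$, by (13) proves all three claims. ∎

**Proof of Lemma 7.** From any state, the probability of a discovery is at most $L_n^+/((1-\alpha)L_n)$. By (6) and Lemma 6, $W_n(x)\le C\varepsilon^{-\delta}e^{\varepsilon|x|}$. This proves the bound outside $\mathcal R$.

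Next let $\bar n=\lceil C_1n_\kappa\rceil$, for a large constant $C_1$, and let $n\ge\bar n$. Run the screen above with $R=2$, stopping at any discovery. At time $n$, continue optimally on $\mathcal S$ and reject otherwise. No rule has $T_\kappa q-\mathbb E\tau>\kappa$, so
$$C^{-1}n^{-\gamma/2}U_n(2\sqrt n)\le Cn^{\delta/2}+\kappa .$$
Hence $U_n(2\sqrt n)\le Cn$. Monotonicity and (5) give $W_n(x)\le Cn^{\delta/2}$ for $n\ge\bar n$ and $|x|\le2\sqrt n$.

Now start from any $(n,x)\in\mathcal R$. Let $\sigma$ be the first time $k\ge n$ at which one of these two bounds applies. Then $\sigma\le a_0\varepsilon^{-2}+1$. By (8), $W_k(X_k)$ is a $\mathbb P_0$-submartingale until $\sigma$, so
$$W_n(x)\le C\,\mathbb E_0\big[(\sigma+X_\sigma^2)^{\delta/2}e^{\varepsilon|X_\sigma|}\big].\tag{14}$$

Put $y=\bar n+n+x^2$ and consider the martingale $Q_k=X_k^2-k$. If $\sigma\le y$, then $Q_\sigma\ge-y$. If $\sigma>y$, then $|X_{\sigma-1}|>2\sqrt{\sigma-1}$, so $Q_\sigma<0$ forces $|\xi_\sigma|>\sqrt\sigma/3$. Thus
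$$\mathbb E_0Q_\sigma^-\le y+\sum_kk\,\mathbb P_0(|\xi|>\sqrt k/3)\le Cy .$$
For an integer $t\ge y$ we have $Q_t\ge3t$ on $\{\sigma>t\}$. Optional stopping at $\sigma\wedge t$ gives $\mathbb P_0(\sigma>t)\le Cy/t$. Consequently,
$$\mathbb P_0(X_\sigma^2>t)\le\mathbb P_0(\sigma>t)+\frac{x^2+\mathbb E_0(\sigma\wedge t)}t\le\frac{Cy}t\log\frac{et}y .$$
It follows that $\mathbb E_0(\sigma+X_\sigma^2)^\lambda\le Cy^\lambda$ for each fixed $\lambda\in(0,1)$.

For each fixed $j$ and small $\varepsilon$, the process $e^{j\varepsilon|X_k|}$ is a submartingale. Since $\varepsilon|x|\le1$ and $\sigma\le\varepsilon^{-2}+1$, we get $\mathbb E_0e^{j\varepsilon|X_\sigma|}\le C$. Apply Hölder's inequality to (14), with $\delta/2<\lambda<1$. ∎

**Proof of Lemma 8.** The box eventually lies in $\mathcal R$. Suppose $W_k(x)>0$, and start the walk at $(k,x)$. Let $\sigma$ be the first $j>k$ at which $W_j(X_j)=0$, or $j-k\ge h^2n$, or $|X_j-x|\ge h\sqrt n$. Put $d=\mathbb E_0(\sigma-k)\ge1$. By (8),
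$$W_k(x)\le\mathbb E_0W_\sigma(X_\sigma)-adn^{-\gamma/2}.$$
Wald's identity gives $\mathbb E_0[\sigma-k+(X_\sigma-x)^2]=2d$. Hence $\mathbb P_0(W_\sigma(X_\sigma)>0)\le2d/(h^2n)$.

If $|\xi_\sigma|\le h\sqrt n$, the final state lies in the box. This case contributes at most $\frac12adn^{-\gamma/2}$ to the expectation.

By Lemma 7 and the exponential tails of $\xi$, a larger jump contributes $o(n^{-\gamma/2})$ per step, uniformly over the box. Its total contribution is therefore $d\cdot o(n^{-\gamma/2})$. So $W_k(x)<0$ for large $n$, a contradiction. ∎

**Proof of Lemma 9.** Fix $M$. Uniformly for $1\le k\le k'\le Mn$ and $|x|\le M\sqrt n$,
$$P^{k'-k}W_{k'}(x)-(k'-k)L_k(x)\le W_k(x)\le P^{k'-k}W_{k'}(x)+o(n^{\delta/2}).\tag{15}$$
The lower bound follows by iterating $W_j\ge PW_{j+1}-L_j$. For the upper bound, use (8) until time $k'$ or the exit from $\mathcal R$. An exit has probability $o(1)$. By Lemma 7 and Doob's inequality, the stopped value is $O(n^{\delta/2})$ in $L^2$. Cauchy–Schwarz gives the error term.

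*Convergence.* The functions $U_k$ are monotone. By (5), Lemma 7 and Helly's theorem, there is a subsequence along which $\hat W(t',\cdot)$ converges for every rational $t'>0$. The limit $\tilde W(t',\cdot)$ has at most countably many discontinuities. At every other point, convergence also holds along converging arguments.

Let $(t_i,x_i)\to(t,x)$ with $t>0$, and take a rational $t'>t$. Apply (15) and the central limit theorem, with uniform integrability from Lemma 7. Every limit point of $\hat W(t_i,x_i)$ is then within $(t'-t)\bar L(t,x)$ of
$$\int\tilde W(t',x+z\sqrt{t'-t})\,\varphi(z)\,dz .$$
Letting $t'\downarrow t$ shows that the limit exists and depends only on $(t,x)$. This implies locally uniform convergence to a continuous function.

*Invariance and compactness.* Replacing $n$ by $\lceil bn\rceil$ proves invariance. Given $\bar W_i\in\mathcal W$, choose triples with $n/n_\kappa\ge i$ and $n\varepsilon^2\le1/i$ for which $|\hat W-\bar W_i|\le1/i$ on $[1/i,i]\times[-i,i]$. These form an intermediate sequence, and a convergent subsequence of it proves compactness.

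*Property (a).* The growth bound and monotonicity pass to the limit. Apply Lemma 8 at $(n,-R_0\sqrt n)$, with $h=1$ and $a=\frac12\bar L(3,2-R_0)$. This $a$ grows faster than any power of $R_0$, whereas the bound on $\hat W$ is polynomial. The hypotheses therefore hold for a large $R_0$ that does not depend on the sequence. So $\bar W(1,-R_0)=0$, and monotonicity and scaling give the rest.

*Property (b).* Define
$$\hat F(t,x)=n\big[\mathbb E_0\hat W(t+1/n,x+\xi/\sqrt n)-\hat W(t,x)\big].$$
On any compact set, (8) eventually shows that $\hat F$ lies between zero and the left side of (5). It equals the latter wherever $\hat W>0$. For a smooth test function $\zeta$ of compact support,
$$\iint\zeta\hat F=\iint\hat W\cdot n\big[\mathbb E_0\zeta(t-1/n,x-\xi/\sqrt n)-\zeta(t,x)\big]\to\iint\bar W\big(-\zeta_t+\tfrac12\zeta_{xx}\big).$$
Here the event $|\xi|>\sqrt n$ is negligible by Lemma 7, and Taylor's formula applies on its complement. A local weak-* limit of $\hat F$ is the required $F$.

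*Property (c).* Suppose $\hat W\to0$. By (15) with $k'=4n$ and Lemma 7, $W_k(x)=o(n^{\delta/2})$ uniformly for $1\le k\le4n$ and $|x|\le3\sqrt n$. Apply Lemma 8 with $k=1$ and $h=1$, using the lower bound (6). Eventually $W_1=0$ on $[-\sqrt n,\sqrt n]$. Then (8) and Lemma 7 give
$$1\le1+\kappa=\mathbb E_0[W_1(\xi);|\xi|>\sqrt n]\to0,$$
a contradiction. ∎

**Proof of Lemma 10.** For $\bar W\in\mathcal W$, write $\bar W(t,x)=t^{\delta/2}w(y,z)$, with $t=e^{-2y}$ and $z=x/\sqrt t$. Scaling becomes translation in $y$. With $\mathcal A=\partial_z^2-z\partial_z$, property (b) becomes
$$w_y=\mathcal Aw+\delta w-2G,\qquad G=t^{\gamma/2}F.\tag{16}$$
Put $\ell_0=\ell\,\mathbf 1\{z\ge-R_0\}$, a bounded function. By (a) and (b), $0\le G\le\ell_0$, and $G=\ell_0$ where $w>0$.

*Stationary elements.* Suppose $w$ does not depend on $y$. By (16), $w$ is continuously differentiable. By (a) and (c), $\{w>0\}=(b,\infty)$ for some finite $b$, and $w(b)=w'(b)=0$.

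Since $\mathcal A\ell+\delta\ell=2\ell$, the function $w-\ell$ solves $\mathcal Av+\delta v=0$ on $(b,\infty)$. It has polynomial growth, so it is a multiple of $H$. Thus $w=\ell(1+\lambda f)$ there.

Now $w(b)=0$ gives $\lambda\ne0$, and $f(+\infty)=+\infty$ gives $\lambda>0$. Hence $f(b)=-1/\lambda<0$ and $f'(b)=0$. Lemma 2 yields $b=c$ and $w=w^*$.

*General elements.* We work in $L^2(\varphi\,dz)$, where $\mathcal A$ is self-adjoint and $\langle-\mathcal Av,v\rangle=\|v'\|^2$. The function $\bar W$ has polynomial growth, and $F$ is bounded on compact time intervals. Uniqueness for the heat equation therefore gives Duhamel's formula, so $w$ is a mild solution of (16) in this space.

We use a standard regularity theorem (Brezis, 1973, Theorem 3.6 and Lemma 3.3). Let $\mathcal A$ be nonpositive and self-adjoint, and let $w$ be a mild solution of $w_y=\mathcal Aw+h$ on an open interval, with $h$ locally square integrable. Then $w_y$ and $\mathcal Aw$ are locally square integrable. Moreover, $\|(-\mathcal A)^{1/2}w\|^2$ is locally absolutely continuous, with derivative $-2\langle\mathcal Aw,w_y\rangle$.

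Define
$$E(y)=\|w_z\|^2-\delta\|w\|^2+4\langle\ell_0,w\rangle .$$
Since $w_y=0$ almost everywhere on $\{w=0\}$, we have $(G-\ell_0)w_y=0$. Hence
$$E'(y)=-2\|w_y\|^2 .$$
Pairing (16) with $w$ and using $Gw=\ell_0w$ gives
$$\int_y^{y+1}E=2\int_y^{y+1}\langle\ell_0,w\rangle-\tfrac12\big(\|w(y+1)\|^2-\|w(y)\|^2\big).\tag{17}$$
By (a), the right side is bounded in $y$. So the monotone function $E$ is bounded, and $\int_{\mathbb R}\|w_y\|^2\,dy<\infty$.

By compactness, the translates $w(\cdot+y_i,\cdot)$ converge to elements of $\mathcal W$ along some $y_i\to+\infty$ and along some $y_i\to-\infty$. The finite integral makes both limits stationary, so both equal $w^*$. Dominated convergence in (17) gives
$$E(-\infty)=E(+\infty)=2\langle\ell_0,w^*\rangle .$$
Thus $E$ is constant, $w_y=0$, and $w=w^*$. ∎

**Proof of Lemma 11.** Take $b'\ne b$, and put $\theta'=\theta(b')$ and $h=\psi_{\theta'}\mathbf 1_{(b',\infty)}$. Write $Z_k=X_k/\sqrt k$. For a fixed integer $M\ge2$, let
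$$J_m(z)=M^{\theta'/2}\,\mathbb E_0\big[h(Z_{Mm});\ Z_k\ge b\text{ for }m\le k\le Mm\mid Z_m=z\big].$$
As $z\to\infty$, we have $J_m(z)/h(z)\to1$ uniformly in $m$. Indeed, $h(z)\sim z^{\theta'}$, and $\max_{m\le k\le Mm}|X_k-X_m|/\sqrt m$ has bounded moments. For bounded $z$ we use Donsker's theorem and the Brownian martingale stated in Section A.2.

*Upper bound.* Let $b'<b$. A path that stays at or above $b\sqrt t$ does not hit $b'\sqrt t$. Hence $\limsup J_m(z_m)\le h(z)$ whenever $z_m\to z\ge b$. Since $h$ is bounded below on $[b,\infty)$, we get $J_m\le2h$ there for all large $m$.

Iterating over $i=\lfloor\log_M(n/m)\rfloor$ blocks bounds the probability by $C(2M^{-\theta'/2})^i\,\mathbb E_0h(Z_m)$. The last expectation is bounded. Take $b'$ close to $b$ and $M$ large.

*Lower bound.* Let $b<b'<b+\eta$, and use $Z_k>b$ in the definition of $J_m$. For $z\ge b'$, the Brownian counterpart of $J_m(z)$ is strictly positive and at least $h(z)$. Hence $J_m\ge h/2$ everywhere for all large $m$.

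By monotonicity we may start from $Z_m=b+\eta$. Let $i=\lceil\log_M(n/m)\rceil$, and let $\mathcal S$ be the event of survival through $i$ blocks. Iteration gives
$$\mathbb E_0[h(Z_{M^im});\mathcal S]\ge(\tfrac12M^{-\theta'/2})^i\,h(b+\eta).$$
By Hölder's inequality, the left side is at most $C\,\mathbb P_0(\mathcal S)^{1-1/j}$ for any fixed $j>1$. Taking $b'$ close to $b$, and $M$ and $j$ large, completes the proof. ∎
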